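\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\irr}{\epsilon_{\mathrm{irred}}}
\newcommand{\Eapp}{\mathcal{E}_{\mathrm{Approx}}}

\title{A Short Proof of the Generalisation Bounds\\ for Multitask Fitted Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kausthubh and Bharadwaj state a three-part finite-sample theorem for Multitask Fitted Q-Iteration (MFQI): a regression bound, a one-step error recursion, and a bound at the initial stage. We give a one-page proof that invokes no concentration theorem. A cancellation in a single exponential moment gives the regression bound at the fast rate. One inequality along an episode then gives the other two parts, with better dependence on the horizon and on concentrability. The printed statement needs two adjustments. Its first part compares the estimate with the value of the behaviour policy and is false, so we prove it relative to the Bellman target. Its third part leaves the approximation term undefined, so we supply a definition. Explicit examples show that the natural stronger readings fail.
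\end{abstract}

\section{Introduction}

An offline reinforcement learner has to work from transitions that were logged in advance. When the logs come from several related tasks, it can fit one representation to all of them and a small decoder to each. MFQI \cite{borsa} does this with one pooled least-squares problem per stage.

The main result of Kausthubh and Bharadwaj \cite[Theorem~1]{kb} bounds the error of MFQI over finite classes. Their argument uses Hoeffding's inequality for part~(a), Bernstein's inequality for part~(b), and iteration of (b) for part~(c). The last step has a gap. Each use of (b) multiplies the error by $\sqrt{2\lambda}$, where $\lambda\ge1$ is the concentrability coefficient, so iteration gives a bound exponential in the horizon. The standard analysis of fitted Q-iteration \cite{cj,ajks} can be adapted to close this gap, and it is the benchmark for simplicity here.

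Our simplification rests on one observation. Suppose two hypotheses lie at distances $u>v$ from the regression function. The difference of their squared losses has mean $(u-v)(u+v)$ and root mean square $O(u+v)$. The factor $u+v$ cancels in the Chernoff exponent. The worse hypothesis therefore wins on $N$ samples with probability at most $\exp(-cN(u-v)^2)$, whether or not the class is well specified.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove all three parts from this one estimate. Appendices~\ref{app:a}--\ref{app:c} contain the whole proof. The same episodes may be reused at every stage.
\item In (b), the factor $\sqrt{2\lambda}$ becomes $\sqrt\lambda$. In (c), the factor $H^2\lambda$ in the statistical term becomes $H\sqrt\lambda$, and the $H^3$ term disappears.
\item We show that (a) cannot be proved as printed, and that our form of (c) is attained up to a constant at a fixed horizon. These examples are not used in the proof.
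\end{itemize}

\section{Related Work}

\paragraph{Offline Reinforcement Learning.}
Fitted Q-iteration \cite{ernst} is usually analysed by combining a regression bound with error propagation under concentrability \cite{munos,ms}. The simplest treatments we know are those of Chen and Jiang \cite{cj} and of the monograph \cite{ajks}, and they are the closest earlier work. Both bound the variance of an excess loss in terms of its mean, apply Bernstein's inequality, and solve the resulting quadratic inequality for the risk. Duan, Jin and Li \cite{djl} use local Rademacher complexity to obtain a finite-horizon bound of the same shape as our part~(a). The rates below are thus known for one task.

We keep the second-moment estimate and the union bound over targets from \cite{cj}. Our propagation step is also their argument, written along a single random episode. Comparing hypotheses in pairs is classical \cite{birge}, and the quadratic bound on the exponential is the usual first step towards inequalities of Bernstein type. What we add is the choice of Chernoff parameter for each pair, which produces the final bound directly.

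\paragraph{Multitask and Representation Learning in RL.}
MFQI is due to Borsa, Graepel and Shawe-Taylor \cite{borsa}. D'Eramo et al.\ \cite{deramo} bound the task-averaged error of approximate value iteration through the Gaussian complexity estimates of \cite{maurer}. They allow infinite classes, which we do not consider.

\paragraph{Limits of Realizability.}
Realizability of $Q^*$ does not prevent errors from growing under repeated regression \cite{tvr,wfk}, and it does not suffice for offline learning even with concentrability \cite{fksx}. Amortila, Cao and Krishnamurthy \cite{ack} show that least squares can amplify misspecification by concentrating its error on a rare set. Our second example repeats their construction along a chain.

\paragraph{Summary.}
The ingredients are standard. The saving over \cite{cj,ajks} lies in the statistical half of the proof, which here needs no deviation bound and leaves no inequality to solve.

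\section{Preliminary}

\paragraph{Multitask Episodic MDPs.}
There are $T$ tasks with a common measurable state space, a finite action set, a horizon $H$ and an initial state $s_1$. At stage $h$, task $t$ has transition kernel $P_h^t$ and reward $r_h^t(s,a)\in[0,1]$. Let $\mu_h^t$ be the law of $(s_h,a_h)$ under its behaviour policy $\pi_b^t$. This is the distribution called $\mu_b$ in \cite[Appendix~A]{kb}.

We treat the task as part of the input and write $x=(t,s,a)$. Let $\mu_h$ be the law of $x$ when $t$ is uniform and $(s,a)\sim\mu_h^t$, and let $\|\cdot\|_h$ be the norm of $L_2(\mu_h)$. For a random variable $Y$ we write $\|Y\|_{L_2}=(\E Y^2)^{1/2}$. Given a bounded function $q$ and a stage-$h$ transition $(x,s')$ with $s'\sim P_h^t(\cdot\mid s,a)$, define the target and the Bellman operator by
\[
y_q=r_h^t(s,a)+\max_{a'}q(t,s',a'),\qquad (\T_hq)(x)=\E[y_q\mid x].
\]
Then $Q_h^*=\T_hQ_{h+1}^*$ and $Q_{H+1}^*=0$. A discount $\gamma\in[0,1]$ in front of the maximum would not affect the proof of Theorem~\ref{thm:main}. For $x\sim\mu_h$ and bounded $f$, expanding the square gives
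\begin{equation}\label{eq:bv}
\E(f(x)-y_q)^2=\|f-\T_hq\|_h^2+\E\operatorname{Var}(y_q\mid x).
\end{equation}

\subsection{Multitask Offline Q-Learning with Shared Representations}

Let $\Phi$ be a finite set of encoders with values in $\mathbb{R}^d$, and let $\Psi\subset\mathbb{R}^d$ be a finite set of decoders. The hypothesis class is
\[
\F=\bigl\{(t,s,a)\mapsto\langle\phi(s,a),w_t\rangle:\ \phi\in\Phi,\ w_1,\dots,w_T\in\Psi\bigr\},
\qquad |\F|\le M:=|\Phi||\Psi|^T.
\]
The stage-$h$ data $\mathcal{D}_h$ consist of $N=nT$ independent transitions. Each task $t$ contributes $n$ of them, with $(s,a)\sim\mu_h^t$. Data from different stages may be dependent in any way. In particular, they may come from $n$ complete episodes per task.

\subsection{Role of the Concentrability Coefficient}

As in \cite{kb}, let $\lambda=\lambda_{\max}<\infty$ be the least constant such that, for all $t$ and $h$, the law of $(s_h,a_h)$ under any policy in task $t$ is at most $\lambda\mu_h^t$. Deterministic and randomised policies give the same constant: by backward induction, a deterministic policy maximises the probability of being in a given set at stage $h$.

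Let $X_h=(t,s_h,a_h)$ come from a uniform task and any task-dependent policy. Averaging over $t$ gives, for every bounded $f$,
\begin{equation}\label{eq:cov}
\|f(X_h)\|_{L_2}\le\sqrt\lambda\,\|f\|_h .
\end{equation}

\section{Upstream Learning in MFQI}

\subsection{Multitask Fitted Q-Iteration Algorithm}

We study the stagewise least-squares form of MFQI that is analysed in \cite[Section~4.1 and Appendix~B]{kb}. Set $\hat Q_{H+1}=0$ and, for $h=H,\dots,1$, choose any
\[
\hat Q_h\in\operatorname*{arg\,min}_{f\in\F}\ \frac1N\sum_{(x,s')\in\mathcal{D}_h}\bigl(f(x)-y_{\hat Q_{h+1}}\bigr)^2 .
\]

\subsection{Theoretical Results}

\noindent\textbf{Assumption 1 (Low-rank realizability \cite{kb}).}
Every encoder value and every decoder has Euclidean norm at most $1$. There are $\phi^*\in\Phi$ and $w_h^t\in\Psi$ with $Q_h^*(t,s,a)=\langle\phi^*(s,a),w_h^t\rangle$ for all $h$ and $t$.

\medskip
Let $B>0$ bound the loss $(f(x)-y_q)^2$ for all $f\in\F$ and $q\in\F\cup\{0\}$. Under Assumption~1 we may take $B=9$. The approximation error and the task-averaged estimation error at stage $h$ are
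\[
\alpha_h=\min_{f\in\F}\|f-\T_h\hat Q_{h+1}\|_h,\qquad
\Delta_h=\frac1T\sum_{t=1}^T\bigl\|(\hat Q_h-Q_h^*)(t,\cdot,\cdot)\bigr\|_{L_2(\mu_h^t)} .
\]
The irreducible error of \cite{kb} is the minimum of \eqref{eq:bv} over $f\in\F$ at $q=\hat Q_{h+1}$. We call it $\epsilon_{\mathrm{irred},h}$ and write $\irr$ for its maximum over $h$. By \eqref{eq:bv}, $\alpha_h^2\le\epsilon_{\mathrm{irred},h}$.

\begin{theorem}\label{thm:main}
Under Assumption~1, let $\delta\in(0,1)$ and
\[
\varepsilon=4\sqrt{\frac{B\log(HM^2/\delta)}{nT}} .
\]
With probability at least $1-\delta$, the following hold simultaneously.
\begin{itemize}
\item[(a)] For all $h\in[H]$,
\[
\|\hat Q_h-\T_h\hat Q_{h+1}\|_h\le\alpha_h+\varepsilon .
\]
\item[(b)] For all $h\in[H-1]$,
\[
\|\hat Q_h-Q_h^*\|_h\le\sqrt\lambda\,\|\hat Q_{h+1}-Q_{h+1}^*\|_{h+1}+\alpha_h+\varepsilon .
\]
\item[(c)] With $\Eapp=\sqrt\lambda\,\max_h\alpha_h$,
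\[
\Delta_1\le\sqrt\lambda\sum_{h=1}^H(\alpha_h+\varepsilon)\le H\Eapp+H\sqrt\lambda\,\varepsilon .
\]
\end{itemize}
For (a) and (b) at one prescribed stage, the factor $H$ may be deleted from the logarithm.
\end{theorem}

\paragraph{Remarks.}
We compare each part with its counterpart in \cite[Theorem~1]{kb}.

\emph{Part (a).} Put $L=\log(2MH/\delta)$, and let $Q_h^{\pi_b}$ be the action-value function of the behaviour policies. The printed claim is that, for a suitable constant $C$ (called $B$ there),
\begin{equation}\label{eq:srca}
\|\hat Q_h-Q_h^{\pi_b}\|_h^2\le C\sqrt{2L/N}.
\end{equation}
This is false in general, by Proposition~\ref{prop:ex}(i). Its derivation in \cite[Appendix~A]{kb} bounds the excess risk of the regression, and then treats $Q_h^{\pi_b}$ as the regression function and as a member of $\F$. Our part~(a) implies that excess-risk bound. Indeed, $\alpha_h\le\|\hat Q_h-\T_h\hat Q_{h+1}\|_h\le\sqrt B$ by \eqref{eq:bv}, so
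\[
\|\hat Q_h-\T_h\hat Q_{h+1}\|_h^2-\alpha_h^2\le2\sqrt B\,\varepsilon\le8B\sqrt{2L/N}.
\]
Hence \eqref{eq:srca} holds with $C=8B$ whenever $\T_h\hat Q_{h+1}=Q_h^{\pi_b}\in\F$, for example at $h=H$. In that case we also get the faster rate $\varepsilon^2\le32BL/N$.

\emph{Part (b).} Put $\ell=\log(2M/\delta)$. For a given stage, the printed upper bound is
\[
\sqrt{2\lambda}\,\|\hat Q_{h+1}-Q_{h+1}^*\|_{h+1}+\sqrt{\epsilon_{\mathrm{irred},h}}
+\sqrt{O\Bigl(\tfrac23B\ell+\sqrt{\tfrac49B^2\ell^2+8\sigma^2\ell}\Bigr)},
\]
where $\sigma^2$ is the variance of the loss. At a given stage we have $\varepsilon^2\le32B\ell/N$, so our bound implies this one term by term. It still does so if $\ell$ is replaced by $\ell/N$, which is presumably what was intended.

\emph{Part (c).} The printed bound is
\begin{equation}\label{eq:srcc}
\Delta_1\le\tilde O\bigl(H\Eapp+H^2\lambda\sqrt{M/N}+H^3\lambda M/N\bigr),
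\end{equation}
with no formula for $\Eapp$. The version in \cite[Appendix~C]{kb} has $\log M$ in place of $M$ and $\lambda\irr$ in place of $\Eapp$. Our part~(c) gives \eqref{eq:srcc} with $\log M$ in place of $M$ and with $\Eapp\le\sqrt{\lambda\irr}$. Proposition~\ref{prop:ex}(ii) shows that neither the square root nor the factor $\lambda$ can be removed from this last expression. Note that
\[
\frac{\log M}{N}=\frac{\log|\Phi|}{nT}+\frac{\log|\Psi|}{n},
\]
so the tasks share the cost of the encoder, while each pays for its own decoder.

\begin{proposition}\label{prop:ex}
The following occur under Assumption~1 with $T=1$ and $M=2$.
\begin{itemize}
\item[(i)] There is an instance with $H=\lambda=2$ in which $\|\hat Q_1-Q_1^{\pi_b}\|_1^2=1/16$ for every dataset of every size.
\item[(ii)] For every even $m\ge4$ there is an instance with $H=12$, $\lambda=36m^2$ and $N=m^{10}/4$ in which, with probability at least $1/4$,
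\[
\Delta_1=\frac1m,\qquad \lambda\irr\le\frac1{m^2},\qquad
\|\hat Q_2-\T_2\hat Q_3\|_2^2\ge\frac1{64m^4}.
\]
\end{itemize}
\end{proposition}

In (ii), the statistical terms of \eqref{eq:srcc} are $\tilde O(m^{-3})$, and both $\sqrt{\irr}$ and $\lambda\irr$ are $O(m^{-2})$. So \eqref{eq:srcc} fails with either of these as $\Eapp$, whereas Theorem~\ref{thm:main}(c) gives the true order $1/m$. Also $N^{-1/2}=2m^{-5}$. So \eqref{eq:srca} remains false if $Q_h^{\pi_b}$ is merely replaced by $Q_h^*$ or by $\T_h\hat Q_{h+1}$, and the term $\alpha_h$ in part~(a) is needed.

\subsection{Bounds without Realizability}

The proof uses Assumption~1 only through the loss bound $B$. Theorem~\ref{thm:main} therefore holds for any bounded class with at most $M$ elements. Each $\alpha_h$ is at most the inherent Bellman error $\max_q\min_{f\in\F}\|f-\T_hq\|_h$, where $q\in\F$ for $h<H$ and $q=0$ for $h=H$. This quantity does not depend on the data, and it vanishes for Bellman-complete classes.

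\section{Conclusion}

The finite-class guarantees for MFQI follow from one comparison between two hypotheses and one telescoping sum. Table~\ref{tab} sets this route beside the earlier ones. The downstream Rademacher bound \cite[Theorem~2]{kb} is a separate statement and is not treated here.

\begin{table}[ht]
\centering\small
\caption{The statistical step in analyses of fitted Q-iteration.}\label{tab}
\begin{tabular}{lll}
\toprule
Analysis & Setting & Tools\\
\midrule
\cite{cj,ajks} & one task, finite class & Bernstein, then a quadratic inequality\\
\cite{djl} & one task, general class & local Rademacher complexity\\
\cite{deramo} & multitask, general class & Gaussian complexity\\
\cite{kb} & multitask, finite class & Hoeffding and Bernstein\\
This paper & multitask, finite class & Markov and $e^{-z}\le1-z+z^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{ajks} A.~Agarwal, N.~Jiang, S.~M.~Kakade and W.~Sun. \emph{Reinforcement Learning: Theory and Algorithms}. Monograph draft, 2022.
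\bibitem{ack} P.~Amortila, T.~Cao and A.~Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. \emph{COLT}, 2024. arXiv:2401.12216.
\bibitem{birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{borsa} D.~Borsa, T.~Graepel and J.~Shawe-Taylor. Learning shared representations in multi-task reinforcement learning. arXiv:1603.02041, 2016.
\bibitem{cj} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019. arXiv:1905.00360.
\bibitem{deramo} C.~D'Eramo, D.~Tateo, A.~Bonarini, M.~Restelli and J.~Peters. Sharing knowledge in multi-task deep reinforcement learning. \emph{ICLR}, 2020. arXiv:2401.09561.
\bibitem{djl} Y.~Duan, C.~Jin and Z.~Li. Risk bounds and Rademacher complexity in batch reinforcement learning. \emph{ICML}, 2021. arXiv:2103.13883.
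\bibitem{ernst} D.~Ernst, P.~Geurts and L.~Wehenkel. Tree-based batch mode reinforcement learning. \emph{JMLR} 6, 2005.
\bibitem{fksx} D.~J.~Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \emph{COLT}, 2022. arXiv:2111.10919.
\bibitem{kb} Manda Kausthubh and Raghuram Bharadwaj. Generalisation in multi-task offline Q-learning. arXiv:2512.20220, 2025.
\bibitem{maurer} A.~Maurer, M.~Pontil and B.~Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR} 17, 2016.
\bibitem{munos} R.~Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM J. Control Optim.} 46, 2007.
\bibitem{ms} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR} 9, 2008.
\bibitem{tvr} J.~N.~Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning} 22, 1996.
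\bibitem{wfk} R.~Wang, D.~P.~Foster and S.~M.~Kakade. What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem 1a}\label{app:a}

Fix a stage $h$ and a possible value $q$ of $\hat Q_{h+1}$, that is, $q\in\F$ if $h<H$ and $q=0$ if $h=H$. Let $g\in\F$ be closest to $\T_hq$ in $\|\cdot\|_h$, at distance $v$. Fix any $f\in\F$ at distance $u>v+\varepsilon$ from $\T_hq$. None of these objects depends on the data.

For a transition with $x\sim\mu_h$, put
\[
Z=(f(x)-y_q)^2-(g(x)-y_q)^2=\bigl(f(x)-g(x)\bigr)\bigl(f(x)+g(x)-2y_q\bigr).
\]
The first form gives $|Z|\le B$ and, by \eqref{eq:bv}, $\E Z=u^2-v^2$. The second gives
\[
\E Z^2\le4B\|f-g\|_h^2\le4B(u+v)^2 .
\]
Take $\eta=\dfrac{u-v}{8B(u+v)}>0$, so that $|\eta Z|\le1$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\E e^{-\eta Z}\le1-\eta(u-v)(u+v)+4B\eta^2(u+v)^2=1-\frac{(u-v)^2}{16B}\le e^{-\varepsilon^2/(16B)} .
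\]
Let $Z_1,\dots,Z_N$ be the values of $Z$ on $\mathcal{D}_h$. Markov's inequality, independence, and the AM--GM inequality over tasks give
\[
\Pr\Bigl(\sum_{i=1}^NZ_i\le0\Bigr)\le\prod_{t=1}^T\bigl(\E[e^{-\eta Z}\mid t]\bigr)^n\le\bigl(\E e^{-\eta Z}\bigr)^N\le e^{-N\varepsilon^2/(16B)}=\frac{\delta}{HM^2}.
\]
There are at most $HM^2$ triples $(h,q,f)$. So with probability at least $1-\delta$, for every $h$ and $q$, every such $f$ has strictly larger empirical loss than $g$ and is not a minimiser. Taking $q=\hat Q_{h+1}$, for which $v=\alpha_h$, proves (a). At one prescribed stage there are at most $M^2$ pairs $(q,f)$, so the factor $H$ is not needed. \qed

\section{Proof of Theorem 1b}\label{app:b}

Fix the data, and put $D_k=|\hat Q_k-Q_k^*|$ and $R_k=|\hat Q_k-\T_k\hat Q_{k+1}|$. Draw a fresh episode $X_k=(t,s_k,a_k)$ in a uniformly chosen task. Follow the behaviour policy up to and including stage $h$. At each later stage $k$, take the first action that maximises $D_k(t,s_k,\cdot)$.

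We have $Q_k^*=\T_kQ_{k+1}^*$, and two maxima differ by at most the largest difference of their terms. Hence, for $h\le k\le H$,
\[
D_k(X_k)\le R_k(X_k)+\bigl|\T_k\hat Q_{k+1}-\T_kQ_{k+1}^*\bigr|(X_k)\le R_k(X_k)+\E\bigl[D_{k+1}(X_{k+1})\mid X_k\bigr].
\]
Conditional expectation does not increase the $L_2$ norm, so
\begin{equation}\label{eq:step}
\|D_k(X_k)\|_{L_2}\le\|R_k(X_k)\|_{L_2}+\|D_{k+1}(X_{k+1})\|_{L_2}.
\end{equation}
Take $k=h$. Since $X_h\sim\mu_h$, the left side is $\|D_h\|_h$, and the first term on the right is at most $\alpha_h+\varepsilon$ by (a). The second term is at most $\sqrt\lambda\,\|D_{h+1}\|_{h+1}$ by \eqref{eq:cov}. \qed

\section{Proof of Theorem 1c}\label{app:c}

Use the episode of Appendix~\ref{app:b} with $h=1$, and sum \eqref{eq:step} over $k=1,\dots,H$. The sum telescopes, and $D_{H+1}=0$. Applying in turn Cauchy--Schwarz over tasks, this sum, \eqref{eq:cov} and (a), we get
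\[
\Delta_1\le\|D_1\|_1\le\sum_{k=1}^H\|R_k(X_k)\|_{L_2}\le\sqrt\lambda\sum_{k=1}^H\|R_k\|_k\le\sqrt\lambda\sum_{k=1}^H(\alpha_k+\varepsilon).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition 2}

In both examples the behaviour policy is uniform, and we omit the task index.

\paragraph{(i)}
Take one state, two actions and $H=2$, so that $\lambda=2$. Write functions of the action as vectors. Let $r_1=(0,0)$ and $r_2=(0,\frac12)$. Then $Q_2^*=(0,\frac12)$ and $Q_1^*=(\frac12,\frac12)$. Let $\Psi$ consist of these two vectors, and let the only encoder send action $a$ to the $a$th standard basis vector. Assumption~1 holds. Every hypothesis takes values in $\{0,\frac12\}$, while $Q_1^{\pi_b}=(\frac14,\frac14)$. The squared error is therefore always $1/16$.

\paragraph{(ii)}
\emph{The instance.} Take $H=12$, $K=36m^2$ actions and $n=m^{10}/4$ episodes. The states are $s_1,\dots,s_{11}$ and two absorbing states $s_+,s_-$. For $j\le10$, state $s_j$ leads to $s_{j+1}$. State $s_{11}$ leads to $s_-$ with probability $p=1/(2n)$, and otherwise to $s_+$. For all actions, put
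\[
\phi^*(s_+)=\tfrac12,\qquad\phi^*(s_-)=0,\qquad\phi^*(s_j)=c:=\tfrac{1-p}{2}=\tfrac12-m^{-10}.
\]
The rewards are zero before stage $12$, and $r_{12}=\phi^*$. A transition preserves the expectation of $\phi^*$, so $Q_h^*=\phi^*$ for all $h$. Actions do not affect transitions, so $\lambda=K$.

Take $d=1$, $\Psi=\{1\}$ and $\Phi=\{\phi^*,\phi\}$. Here $\phi=\phi^*$ on $s_\pm$, $\phi(s_{11},\cdot)=\frac12$, and for $j\le10$
\[
\phi(s_j,a)=\begin{cases}c+m^{-(j-1)}&\text{if $j\ge2$ and $a=1$,}\\ c+m^{-j}&\text{otherwise.}\end{cases}
\]
Assumption~1 holds, and $\max_a\phi(s_{j+1},a)=c+m^{-j}$ for $1\le j\le10$.

\emph{The run of MFQI.} Consider the event that no episode visits $s_-$ and that action $1$ has empirical frequency below $m^{-2}$ at each of the stages $2,\dots,10$. By the union bound and Markov's inequality, its probability is at least $1-np-9m^2/K=1/4$. We work on this event.

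The two hypotheses agree on $s_\pm$, so the choice at stage $12$ is immaterial. All targets at stage $11$ equal $\frac12$, so $\hat Q_{11}=\phi$. Suppose $j\le10$ and $\hat Q_{j+1}=\phi$. Then all targets at stage $j$ equal $c+m^{-j}$, and $\phi^*$ has empirical loss $m^{-2j}$. The empirical loss of $\phi$ is zero if $j=1$, and is otherwise less than $m^{-2}\cdot m^{-2(j-1)}=m^{-2j}$. Hence $\hat Q_j=\phi$. By induction $\hat Q_1=\phi$, and so $\Delta_1=1/m$.

\emph{The errors.} The population loss of $\phi$ is zero at stages $1$ and $12$. It is at most $m^{-2}/K$ at stages $2,\dots,10$, and it equals $p/4=m^{-10}/2\le m^{-2}/K$ at stage $11$. Thus $\lambda\irr\le m^{-2}$. Finally, since $m\ge4$,
\[
\|\hat Q_2-\T_2\hat Q_3\|_2^2=\frac{(m^{-1}-m^{-2})^2}{K}\ge\frac1{64m^4}.
\]
This proves (ii). \qed

\end{document}
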